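\documentclass[letterpaper,10pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Decoding without expansion:\\
$O(\log^* n)$ colors for every $3$-colorable graph,\\
given a randomly corrupted $3$-coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ben-Shimon and Vilenchik viewed a proper coloring as a codeword and showed that Gallager's decoder repairs a slightly corrupted coloring of a planted random graph. We study the same task on arbitrary graphs, with random errors and allowing extra colors. Let $G$ be any $n$-vertex graph with a hidden proper $3$-coloring. Suppose that each color is independently replaced by a uniformly random wrong one, with a known constant probability below $2/3$. Given $G$ and the corrupted coloring, we find in polynomial time, with high probability, a proper coloring with $O(\log^* n)$ colors. If $G$ is regular, a constant number of colors suffices. At error rate $2/3$ the input carries no information, and coloring with any constant number of colors is NP-hard. For every fixed $k\geq3$ and every constant error rate below $1-1/k$ we obtain $O((\log^* n)^{k-2})$ colors. The algorithm consists of $k-1$ rounds of weighted voting, followed by a linear program that covers the remaining conflicts by subgraphs of logarithmic tree-depth.
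\end{abstract}

\section{Introduction and Results}

A coloring of the vertices of a graph $G=(V,E)$ is \emph{proper} if no edge is monochromatic. Even when $G$ is promised to be $3$-colorable, it is hard to find a proper coloring with few colors. The best polynomial time algorithm we know of uses $O(n^{0.1537})$ colors \cite{DKYY}, and it was recently shown that achieving any constant number of colors is NP-hard \cite{FMW,GS,OAI}.

\medskip

Ben-Shimon and Vilenchik \cite{BV} looked at coloring as a decoding problem. The graph plays the part of a code, a proper coloring is a codeword, and the algorithm receives a corrupted version of it. They recognized Gallager's decoder \cite{Gal} inside the algorithm of Alon and Kahale \cite{AK}, and showed that it corrects $n/120$ errors on planted $3$-colorable graphs of large constant average degree. One of their aims was to weaken the expansion assumption on which the analysis of such decoders rests. They also asked how much noise can be tolerated, noting that a random coloring is at distance about $2n/3$ from the planted one.

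\subsection{Our Contribution}

We show that for random errors one can drop expansion altogether and at the same time tolerate every error rate below $2/3$, at the price of using $O(\log^* n)$ colors instead of three. The graph and the hidden coloring are both arbitrary. Later work on planted colorings, such as \cite{CMV,DF}, obtains its algorithms under spectral assumptions or randomness in the graph or in the planting.

Our setting is also studied under the name of noisy predictions, or label advice. Cohen-Addad et al.\ \cite{CDGLP} and Ghoshal, Makarychev and Makarychev \cite{GMM} considered it for Max-Cut and linear equations, and Attias, Gao and Reyzin \cite{AGR} for satisfiability. With noisy advice, these papers approximate the number of satisfiable constraints. A proper coloring has to satisfy all of them. The work closest to ours is that of Braverman, Dharangutte, Shah and Wang \cite{BDSW}. They obtain an $O(\sqrt{\Delta\log n})$-approximation for independent set in graphs of maximum degree $\Delta$ by testing each vertex against the noisy labels of its neighbors. Online coloring with predictions was studied in \cite{ABM}.

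A test on $\Theta(\log n)$ neighbors succeeds at all vertices simultaneously, and it is not hard to obtain $O(\log n)$ colors in this way. To go below $\log n$, our algorithm relies also on tests of constant size. A constant fraction of these may fail, and in a graph of unbounded degree a vertex can be surrounded by failures. Most of the paper deals with this difficulty.

\subsection{The Noise Model}

Throughout, $\varphi^*:V\to[k]$ is a proper coloring of $G$ that is unknown to the algorithm. For $0<\varepsilon\leq1$, an \emph{$\varepsilon$-copy} of $\varphi^*$ is a random map $\psi:V\to[k]$ whose values are independent and satisfy
\[
\Pr[\psi(v)=c]=\varepsilon\cdot\one[\varphi^*(v)=c]+\frac{1-\varepsilon}{k}.
\]
This is the $k$-ary symmetric channel with error rate $(1-\varepsilon)(1-1/k)$. The graph and $\varphi^*$ are fixed before the noise is drawn. The algorithm receives $G$, the rational number $\varepsilon$, and a single $\varepsilon$-copy.

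We write $\log$ for the binary logarithm, and $\log^*x$ for the number of times it must be applied to $x$ to reach a value of at most $1$.

\subsection{Our Result}

\begin{thm}\label{thm:main}
For every fixed $k\geq3$ there are a constant $C_k$ and a randomized polynomial time algorithm with the following property. Let $G$ be any graph on $n\geq k$ vertices with maximum degree $\Delta$, and let $\varphi^*$ be any proper $k$-coloring of $G$. Given $G$, $\varepsilon$ and an $\varepsilon$-copy of $\varphi^*$, with probability at least $1-1/n$ the algorithm outputs a proper coloring of $G$ with at most
\[
C_k\,\varepsilon^{-2}\log(2/\varepsilon)\,(1+\log^*\Delta)^{k-2}
\]
colors. If $G$ is regular, the exponent $k-2$ can be replaced by $k-3$.
\end{thm}

The probability is over the noise and the coins of the algorithm. The exponent of the running time does not depend on $\varepsilon$.

The theorem of \cite{BV} treats arbitrary errors on a random graph and produces a $3$-coloring. Theorem \ref{thm:main} treats random errors on an arbitrary graph and uses more colors, so neither implies the other. The next two remarks show that some concession of each kind is needed.

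\begin{rem}\rm
Adversarial errors make the received coloring useless on arbitrary graphs. For any fixed $c>0$, pad a hard instance on $n^c$ vertices with isolated vertices. With $n^c$ errors the adversary can overwrite all the colors of the hard instance.
\end{rem}

\begin{rem}\label{rem:eth}\rm
For a small constant $\varepsilon$ one cannot expect to use only three colors; compare \cite{GMM,AGR}. Put each vertex in a set $R$ independently with probability $\varepsilon$, color $V\setminus R$ uniformly at random, and try all $3^{|R|}$ colorings of $R$. The trial that agrees with $\varphi^*$ on $R$ is an $\varepsilon$-copy. A polynomial time decoder that uses three colors would thus decide $3$-colorability in randomized time $3^{2\varepsilon n}n^{O(1)}$. For small enough $\varepsilon$ this contradicts the randomized Exponential Time Hypothesis \cite{IPZ}.
\end{rem}

Several ingredients of the proof come from earlier work. Excluding a color that is present among the neighbors goes back to Edwards' algorithm for dense graphs \cite{Edw}. Splitting one noisy sample into independent weaker ones is known as cloning \cite{BBH}. Our voting weights come from the primal-dual method for vertex cover \cite{BE}. Finishing by exhaustive search on a scattered remainder is the plan of Beck \cite{Beck} and of \cite{AK}, and decoding by linear programming is due to Feldman, Wainwright and Karger \cite{FWK}. The main new step is a polynomial size system of linear inequalities that the unknown set of failed votes satisfies, and all of whose fractional solutions round to sets of logarithmic tree-depth.

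\subsection{Structure of Paper}

Section \ref{sec:alg} describes the voting procedure and how its mistakes propagate. Section \ref{sec:typical} proves the inequalities that the failed votes typically satisfy. Section \ref{sec:proof} turns them into a linear program and proves Theorem \ref{thm:main}. Open questions appear in Section \ref{sec:disc}.

\section{The Voting Algorithm}\label{sec:alg}

\subsection{Parameters}

Set
\[
\eta=\frac{\varepsilon}{2k^2},\qquad
\theta=\frac{\eta}{4k},\qquad
\kappa=\frac{1}{4k3^k},\qquad
\gamma=\frac{\theta^2\kappa^2}{64},\qquad
N=\lceil\ln n\rceil .
\]
Let $a$ be the least power of two with $a\geq10k/\gamma$, and define
\[
w_0=6a\log a,\qquad w_{j+1}=2^{w_j/a},\qquad d_j=4^jw_j,\qquad \Lambda_j=d_{j+1}^{\,2k+1}.
\]
Thus $d_0=O_k(\varepsilon^{-2}\log(2/\varepsilon))$. We have $w_1=a^6\geq w_0^3$. As $x/\log x$ is increasing for $x\geq w_0$, induction gives $w_{j+1}\geq w_j^3$ and $w_j\geq4^{j+1}$ for all $j$. Consequently $d_j\leq w_j^2$ and $2^{j+2}d_j\leq w_{j+1}$, and so
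\begin{equation}\label{eq:param}
(2k+1)\,2^{j+2}d_j\,\Lambda_j^2\;\leq\; w_{j+1}^{\,8k+6}\;\leq\;2^{10kw_j/a}\;\leq\; e^{\gamma w_j}.
\end{equation}
The numbers $e_j=w_j/(2a)$ satisfy $2^{e_j}\geq a^3\geq2a$, and hence $e_{j+1}=2^{2e_j}/(2a)\geq2^{e_j}$. It follows that at most
\[
J=1+\log^*\Delta
\]
indices $j$ have $d_j\leq\Delta$.

\subsection{Independent Copies}

Each round of voting needs fresh noise.

\begin{prop}\label{prop:clone}
From one $\varepsilon$-copy of $\varphi^*$ one can generate $k-1$ independent $\eta$-copies $\psi_1,\ldots,\psi_{k-1}$.
\end{prop}

\begin{proof}
Let $Q_c$ be the required distribution of $(\psi_1(v),\ldots,\psi_{k-1}(v))$ when $\varphi^*(v)=c$, and let $\bar Q$ be the average of $Q_1,\ldots,Q_k$. For any two colors $c,c'$ we have, pointwise,
\[
\frac{Q_c}{Q_{c'}}\geq\Big(1+\frac{k\eta}{1-\eta}\Big)^{-(k-1)}\geq(1+\varepsilon/k)^{-k}\geq1-\varepsilon .
\]
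So $R_c=(Q_c-(1-\varepsilon)\bar Q)/\varepsilon$ is a probability distribution, and the average of $R_1,\ldots,R_k$ is $\bar Q$. Independently for each $v$, draw a tuple from $R_{\psi(v)}$. If $\varphi^*(v)=c$, its distribution is $\varepsilon R_c+(1-\varepsilon)\bar Q=Q_c$.
\end{proof}

\subsection{Weights and Levels}\label{sec:weights}

We weight the votes so that no vertex has much total influence. Given $P\subseteq V$, raise the weights of all edges of $G[P]$ from $0$ at unit speed. When the total weight at a vertex $v$ reaches $1$, freeze all edges at $v$, and let $\tau(v)$ be the time at which this happens. Stop at time $1/d_0$. The process has at most $n$ events and can be carried out in polynomial time.

Let $M(u,v)$ be the final weight of $uv$, with $M(u,v)=0$ for non-edges. Vertices whose total weight reached $1$ are \emph{voters}, and the others are \emph{idle}. The \emph{level} $\ell(v)$ of a voter is the index $j\geq0$ for which
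\[
1/d_{j+1}<\tau(v)\leq1/d_j .
\]

\begin{prop}\label{prop:weights}
At most $J$ levels occur, and the following hold.
\begin{enumerate}
\item $M$ is symmetric. Its row sums are at most $1$, and equal $1$ at voters.
\item If $v$ is a voter then $M(u,v)\leq1/d_{\ell(v)}$ for all $u$.
\item A voter of level $i$ has fewer than $d_{\max(i,j)+1}$ neighbors of level $j$ in $P$.
\item The idle vertices induce a graph of maximum degree less than $d_0$.
\end{enumerate}
\end{prop}

\begin{proof}
A voter has $\tau(v)\geq1/\Delta$, so $d_{\ell(v)}\leq\Delta$. Items 1 and 2 are immediate. An edge between voters $u,v$ of levels $i,j$ has weight $\min(\tau(u),\tau(v))>1/d_{\max(i,j)+1}$, which gives item 3. An edge between idle vertices has weight $1/d_0$, which gives item 4.
\end{proof}

\subsection{The Procedure $\Vote$}

In Gallager's rule for coloring, a vertex adopts the color that is least popular among its neighbors. On an arbitrary graph several colors may be absent from a neighborhood, so we use a more cautious rule: a vertex gives up the most popular color. The procedure, shown in Figure \ref{fig:vote}, maintains disjoint sets of vertices called \emph{parts}. Each part $P$ has a list $L(P)\subseteq[k]$.

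\begin{figure}[h]
\framebox[.97\textwidth]{\parbox{.9\textwidth}{
$\Vote(G,\psi_1,\ldots,\psi_{k-1})$:\\
Start with the single part $V$, with list $[k]$. For $t=1,\ldots,k-1$, do the following for each part $P$ that exists at the start of round $t$.
\begin{enumerate}
\item Compute the weights $M$ and the levels in $G[P]$.
\item Color the idle vertices of $P$ greedily with $d_0$ new colors, and remove them.
\item Each voter $v$ \emph{discards} a color $c\in L(P)$ that maximizes
\[
\sigma_c(v)=\sum_u M(u,v)\,\one[\psi_t(u)=c].
\]
\item Replace $P$ by new parts. If $t\leq k-2$, group the voters by discarded color and by level. If $t=k-1$, group them by discarded color only. A group that discarded $c$ gets the list $L(P)\setminus\{c\}$.
\end{enumerate}
}}
\caption{The voting procedure}\label{fig:vote}
\end{figure}

The parts created in round $k-1$ are \emph{final}, and their lists have size one. Grouping by level keeps the unreliable voters of low level away from vertices of much larger degree, whose next vote they could otherwise dominate.

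\subsection{How Mistakes Propagate}

Fix a round $t$ and condition on $\psi_1,\ldots,\psi_{t-1}$. This determines the parts entering the round, together with their weights and levels. For a voter $v$ put
\[
Y_c(v)=\sigma_c(v)-\E\,\sigma_c(v).
\]
Call $v$ \emph{unlucky} in round $t$ if $|Y_c(v)|\geq\theta$ for some $c\in[k]$. Let $\xi_t\in\{0,1\}^V$ be the indicator of the unlucky voters of round $t$. The algorithm does not know $\xi_t$.

Let $M_t$ be the $V\times V$ matrix that contains the weights of all parts entering round $t$ and is zero elsewhere. Define
\[
A_t=(I+2M_{k-1})(I+2M_{k-2})\cdots(I+2M_{t+1}),\qquad A_{k-1}=I .
\]
These matrices are nonnegative, and their row and column sums are at most $3^k$.

\begin{prop}\label{prop:cover}
Every edge $uv$ inside a final part satisfies
\[
\sum_{t=1}^{k-1}\big((A_t\xi_t)(u)+(A_t\xi_t)(v)\big)\geq1 .
\]
\end{prop}

\begin{proof}
Call $v$ \emph{lost} once it has discarded $\varphi^*(v)$, and let $b_t$ be the indicator of the lost vertices after round $t$. We claim that, coordinatewise,
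\begin{equation}\label{eq:lost}
b_t\leq(I+2M_t)\,b_{t-1}+\xi_t .
\end{equation}
It suffices to consider a voter $v$ in a part $P$ with $b_{t-1}(v)=\xi_t(v)=0$ and $(M_tb_{t-1})(v)<1/2$, and to show that it does not become lost. Let $f(c)$ be the total weight of the edges from $v$ to vertices of hidden color $c$. The vertices of $P$ that are not lost have hidden colors in $L(P)$, so some $c\in L(P)$ has $f(c)>1/(2k)$. Since $\varphi^*$ is proper, $f(\varphi^*(v))=0$. Therefore
\[
\sigma_c(v)-\sigma_{\varphi^*(v)}(v)=\eta f(c)+Y_c(v)-Y_{\varphi^*(v)}(v)>\frac{\eta}{2k}-2\theta=0,
\]
and $v$ does not discard $\varphi^*(v)$.

Iterating (\ref{eq:lost}) from $b_0=0$ gives $b_{k-1}\leq\sum_tA_t\xi_t$. A final part has only one color in its list, so every edge inside it has a lost endpoint.
\end{proof}

\section{Properties of a Typical Run}\label{sec:typical}

We now show that the unlucky voters are scattered, in a sense that can be written as polynomially many linear inequalities. They need not form small components, since an unlucky voter of high level may have many unlucky neighbors of low level. Moreover, voters that listen to the same vertices tend to fail together. The definitions below account for both effects.

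Fix a round $t$ and a part $P$ entering it, with weight matrix $M$. Define a graph $\Gamma$ on the voters of $P$ as follows. Two distinct voters are adjacent in $\Gamma$ if they are adjacent in $G$, or if they have the same level and are at distance at most $2k$ in the subgraph of $G$ induced by the voters of $P$ of that level. By item 3 of Proposition \ref{prop:weights},
\begin{equation}\label{eq:deg}
\text{a voter of level $i$ has at most $\Lambda_{\max(i,j)}$ $\Gamma$-neighbors of level $j$.}
\end{equation}
We measure the overlap between two votes by the matrix $K=M^2$. It is nonnegative and symmetric, its row sums are at most $1$, and its eigenvalues lie in $[0,1]$. Every voter has $K(v,v)\leq1/d_{\ell(v)}$.

\begin{defn}\label{def:trail}
The \textbf{shadow} $\Sh(T)$ of a sequence $T=(v_1,\ldots,v_m)$ of voters of $P$ consists of $v_1,\ldots,v_m$ and all voters $u$ of $P$ with
\[
\sum_{i:\ \ell(v_i)=\ell(u)}K(u,v_i)\geq\frac{1}{d_{\ell(u)}} .
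\]
The \textbf{blocks} of $T$ are the sets $B_i=\Sh(v_1,\ldots,v_i)\setminus\Sh(v_1,\ldots,v_{i-1})$. A nonempty sequence $T$ is a \textbf{trail} if
\begin{itemize}
\item $v_i\in B_i$ for every $i$, and
\item $v_i$ has a $\Gamma$-neighbor in $B_{i-1}$ for every $i\geq2$.
\end{itemize}
Its \textbf{weight} is $w(T)=\sum_iw_{\ell(v_i)}$. A trail is \textbf{light} if $w(T)<4N/\gamma$. It is \textbf{critical} if it is not light but all its nonempty proper prefixes are.
\end{defn}

The trails of round $t$ depend only on $\psi_1,\ldots,\psi_{t-1}$. All vertices of $B_i$ have level $\ell(v_i)$. A light trail has fewer than $N$ entries, because $w_0\geq4/\gamma$. If $T$ has $m_j$ entries of level $j$, the bound on the row sums of $K$ shows that
\begin{equation}\label{eq:shadow}
\text{$\Sh(T)$ has at most $m_j+m_jd_j\leq2m_jd_j$ vertices of level $j$.}
\end{equation}

Our first task is to count trails.

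\begin{prop}\label{prop:count}
One can assign a number $\pi(T)>0$ to every trail of round $t$, over all parts, so that the following hold.
\begin{enumerate}
\item The sum of $\pi$ over any family of trails, none of which is a prefix of another, is at most $1$.
\item A trail with $m$ entries satisfies $(2k+1)^m\leq n\,e^{\gamma w(T)}\,\pi(T)$.
\end{enumerate}
In particular, round $t$ has at most $e^{6N}$ light trails, and its light and critical trails can be listed in polynomial time.
\end{prop}

\begin{proof}
Write $\ell_i=\ell(v_i)$ and set
\[
\pi(T)=\frac1n\prod_{i=1}^{m-1}\frac{1}{2^{\ell_{i+1}+1}\,|B_i|\,\Lambda_{\ell_i}\Lambda_{\ell_{i+1}}} .
\]
There are at most $n$ trails of length one. By (\ref{eq:deg}), a trail $T$ of length $m$ can be extended by at most $|B_m|\Lambda_{\ell_m}\Lambda_j$ voters of level $j$. Hence the sum of $\pi$ over its one-step extensions is at most $\pi(T)\sum_{j\geq0}2^{-j-1}=\pi(T)$. This proves item 1.

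The blocks are disjoint. Applying (\ref{eq:shadow}) and the AM--GM inequality to each level separately gives $\prod_{i\leq m}|B_i|\leq\prod_{i\leq m}2d_{\ell_i}$. So by (\ref{eq:param}),
\[
\frac{(2k+1)^m}{\pi(T)}\leq n\prod_{i=1}^m(2k+1)\,2^{\ell_i+2}d_{\ell_i}\Lambda_{\ell_i}^2\leq n\,e^{\gamma w(T)},
\]
which is item 2.

A light trail therefore has $\pi(T)\geq1/(ne^{4N})$. By item 1 there are at most $ne^{4N}$ light trails of each length, and at most $Nne^{4N}\leq e^{6N}$ in all. Every light or critical trail is a single voter or a one-step extension of a light trail, so they can all be listed by successive extension.
\end{proof}

\begin{defn}\label{def:scattered}
Put $h=10kN/\theta^2$. A vector $x\in[0,1]^V$ supported on the voters of round $t$ is \textbf{$t$-scattered} if
\begin{align}
\sum_{i}w_{\ell(v_i)}\,x(v_i)&\leq\frac{\kappa}{2}\,w(T)
&&\text{for every critical trail $T=(v_i)$ of round $t$,}\label{eq:S1}\\
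\sum_{v\in\Sh(T)}x(v)&\leq h
&&\text{for every light trail $T$ of round $t$.}\label{eq:S2}
\end{align}
\end{defn}

\begin{prop}\label{prop:typical}
With probability at least $1-1/n$, the vector $\xi_t$ is $t$-scattered for every $t$.
\end{prop}

\begin{proof}
Fix $t$ and condition on $\psi_1,\ldots,\psi_{t-1}$. The trails are then fixed, and the values $\psi_t(u)$ are independent.

\medskip\noindent\emph{Critical trails.}
Let $T=(v_1,\ldots,v_m)$ be critical, with $m_j$ entries of level $j$. Define vectors
\[
g_j=\sum_{i:\ \ell(v_i)=j}M(\cdot,v_i),\qquad g=\sum_jw_jg_j .
\]
The squared Euclidean norm of $g_j$ is the sum of $K(v_i,v_{i'})$ over ordered pairs of entries of level $j$. The diagonal terms contribute at most $m_j/d_j$. No entry lies in the shadow of its predecessors, so the other terms contribute at most $2m_j/d_j$. Using $d_j=4^jw_j$ and Cauchy--Schwarz,
\[
\|g\|\leq\sum_jw_j\sqrt{3m_j/d_j}=\sum_j2^{-j}\sqrt{3m_jw_j}\leq2\sqrt{w(T)} .
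\]
If $\xi_t$ violates (\ref{eq:S1}) for $T$, then there are a set $S\subseteq[m]$, and a color $c_i$ and a sign $s_i$ for each $i\in S$, such that
\[
\sum_{i\in S}s_i\,w_{\ell(v_i)}\,Y_{c_i}(v_i)\geq\frac{\theta\kappa}{2}\,w(T).
\]
There are $(2k+1)^m$ choices of these data. For a fixed choice, the left side is a sum over $u$ of independent centered functions of $\psi_t(u)$, and the $u$-th one ranges over an interval of length at most $2g(u)$. By Hoeffding's inequality the displayed event has probability at most
\[
\exp\Big(-\frac{2(\theta\kappa\,w(T)/2)^2}{16\,w(T)}\Big)=e^{-2\gamma w(T)} .
\]
By item 2 of Proposition \ref{prop:count}, inequality (\ref{eq:S1}) fails for $T$ with probability at most $n\pi(T)e^{-\gamma w(T)}\leq n^{-3}\pi(T)$. No critical trail is a prefix of another, so by item 1 these probabilities sum to at most $n^{-3}$.

\medskip\noindent\emph{Light trails.}
Let $T$ be light with $m<N$ entries, and let $S=\Sh(T)$. Let $K_S$ be the principal submatrix of $K$ on $S$. Its eigenvalues $\lambda_i$ lie in $[0,1]$, and by (\ref{eq:shadow}),
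\[
\sum_i\lambda_i=\sum_{v\in S}K(v,v)\leq2m .
\]
Fix a color $c$, let $Y=(Y_c(v))_{v\in S}$, and let $z$ be an independent standard Gaussian vector in $\mathbb{R}^S$. For fixed $z$, the product $\langle z,Y\rangle$ is a linear combination of the independent centered indicators of the events $\psi_t(u)=c$. Its coefficient vector is $Mz$, where $z$ is extended by zeros. Hoeffding's lemma gives
\[
\E\,e^{\|Y\|^2}=\E\,e^{\sqrt2\langle z,Y\rangle}\leq\E\,e^{z^{\top}K_Sz/4}
=\prod_i(1-\lambda_i/2)^{-1/2}\leq\prod_ie^{\lambda_i/2}\leq e^{m}.
\]
By Markov's inequality, $\|Y\|^2\leq10N$ except with probability $e^{-9N}$. If this holds for all $k$ colors, then
\[
\sum_{v\in S}\xi_t(v)\leq\theta^{-2}\sum_c\sum_{v\in S}Y_c(v)^2\leq h .
\]
There are at most $e^{6N}$ light trails, so (\ref{eq:S2}) fails for one of them with probability at most $kn^{-3}$.

\medskip
Summing over the rounds bounds the failure probability by $(k-1)(k+1)n^{-3}\leq1/n$.
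\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The algorithm generates $\psi_1,\ldots,\psi_{k-1}$ by Proposition \ref{prop:clone} and runs $\Vote$. It remains to color the final parts. Since the unlucky voters are unknown, we look for any fractional explanation of the edges that survive in those parts.

\begin{figure}[h]
\framebox[.97\textwidth]{\parbox{.9\textwidth}{
Find $x_1,\ldots,x_{k-1}\in[0,1]^V$ such that
\begin{enumerate}
\item $x_t$ is $t$-scattered for every $t$;
\item $\sum_t\big((A_tx_t)(u)+(A_tx_t)(v)\big)\geq1$ for every edge $uv$ inside a final part.
\end{enumerate}
}}
\caption{The linear program}\label{fig:lp}
\end{figure}

By Proposition \ref{prop:count}, the program in Figure \ref{fig:lp} can be written down and solved in polynomial time. By Propositions \ref{prop:cover} and \ref{prop:typical}, with probability at least $1-1/n$ it has the solution $x_t=\xi_t$. If it is infeasible, the algorithm reports failure. Otherwise let $(x_t)$ be any solution. The rest of the argument is deterministic. Define
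\[
U_t=\{v:\ x_t(v)\geq\kappa\},\qquad
X_t=\Big\{v:\ (A_t\one_{U_t})(v)\geq\frac1{4k}\Big\}.
\]

\begin{prop}\label{prop:indep}
For every final part $F$, the set $F\setminus\bigcup_tX_t$ is independent in $G$.
\end{prop}

\begin{proof}
We have $x_t\leq\kappa\one+\one_{U_t}$. Hence every $v\notin X_t$ satisfies $(A_tx_t)(v)<\kappa3^k+1/(4k)=1/(2k)$. For an edge with both ends outside $\bigcup_tX_t$, the sum in the second constraint would be less than $1$.
\end{proof}

We color the sets $F\cap X_t$ by bounding their tree-depth \cite{NO}. An \emph{elimination forest} of a graph $H$ is a rooted forest on $V(H)$ in which, for every edge of $H$, one endpoint is an ancestor of the other. A \emph{branch} is a path from a root to a leaf, and the \emph{depth} is the largest number of vertices on a branch. The least depth of an elimination forest is denoted $\td(H)$.

\begin{prop}\label{prop:tdU}
Let $P$ be a part entering round $t$, let $\Gamma$ be its graph from Section \ref{sec:typical}, and let $U=U_t\cap P$. Then $\td(\Gamma[U])\leq h/\kappa$, and a forest of at most this depth can be found in polynomial time.
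\end{prop}

\begin{proof}
We build the forest recursively. A call receives a set $R\subseteq U$ that is connected in $\Gamma$, and a sequence $T$ of vertices of $U$. Either $T$ is empty, or it is a light trail such that $R$ is disjoint from $\Sh(T)$ and has a $\Gamma$-neighbor in the last block of $T$. The first calls are made on the components of $\Gamma[U]$, with $T$ empty.

In a call, pick $v\in R$, adjacent in $\Gamma$ to the last block of $T$ if $T$ is nonempty. Appending $v$ to $T$ gives a trail $T'$, which is light or critical. All its entries have $x_t\geq\kappa$, so (\ref{eq:S1}) shows that it is not critical. Thus $T'$ is light. Let $B$ be its last block, and note that $v\in R\cap B$. Arrange $R\cap B$ in a path, in any order. Then recurse, with the trail $T'$, on each component of $\Gamma[R\setminus B]$, and hang the resulting trees from the bottom of the path. Each such component is disjoint from $\Sh(T')$ and, since $R$ is connected, has a $\Gamma$-neighbor in $R\cap B$. So the recursive calls are legal.

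The result is an elimination forest of $\Gamma[U]$. Each of its branches is contained in $U\cap\Sh(T)$ for some light trail $T$. By (\ref{eq:S2}) it has at most $h/\kappa$ vertices.
\end{proof}

\begin{prop}\label{prop:tdX}
For every final part $F$ and every $t$ we have $\td(G[F\cap X_t])\leq h/\kappa^2$, and a forest of at most this depth can be found in polynomial time.
\end{prop}

\begin{proof}
Let $P\supseteq F$ be the part entering round $t$, and let $P'\supseteq F$ be the part created in round $t$. Let $\Gamma$ and $U$ be as in Proposition \ref{prop:tdU}. For $v\in F\cap X_t$ put
\[
S(v)=\{u\in U_t:\ A_t(v,u)>0\}.
\]
This set is nonempty. The matrices $M_{t+1},\ldots,M_{k-1}$ are supported on edges inside the parts created in round $t$. Hence every $u\in S(v)$ lies in $P'$, at distance at most $k-2$ from $v$ in $G[P']$. In particular $S(v)\subseteq U$.

We claim that if $v,v'\in F\cap X_t$ are equal or adjacent in $G$, then $S(v)\cup S(v')$ is a clique of $\Gamma$. If $t\leq k-2$, all vertices of $P'$ have the same level in round $t$, and any two members of $S(v)\cup S(v')$ are at distance at most $2(k-2)+1\leq2k$ in $G[P']$. If $t=k-1$, then $S(v)=\{v\}$ and $S(v')=\{v'\}$, and an edge of $G$ between voters of $P$ is an edge of $\Gamma$. This proves the claim.

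Take the forest of Proposition \ref{prop:tdU}. Every clique of $\Gamma[U]$ lies on one of its branches. Let the \emph{anchor} of $v$ be the deepest member of $S(v)$. Replace each node of the forest by a path consisting of the vertices anchored at it, and suppress the nodes at which nothing is anchored. By the claim, the anchors of adjacent vertices lie on a common branch. So we obtain an elimination forest of $G[F\cap X_t]$.

To bound its depth, let $\Pi$ be a branch of the old forest, and let $Z$ be the set of vertices anchored on $\Pi$. Each $v\in Z$ has $S(v)\subseteq\Pi$, because its anchor is the deepest member of $S(v)$. The definition of $X_t$ and the bound on the column sums of $A_t$ give
\[
\frac{|Z|}{4k}\leq\sum_{v\in Z}\sum_{u\in\Pi}A_t(v,u)\leq3^k|\Pi| .
\]
Thus $|Z|\leq|\Pi|/\kappa\leq h/\kappa^2$.
\end{proof}

We can now color a final part $F$. Give one new color to $F\setminus\bigcup_tX_t$, as Proposition \ref{prop:indep} permits. For each $t$, cut the forest of Proposition \ref{prop:tdX} into bands of $N$ consecutive depths. There are at most $\lceil10k/(\theta\kappa)^2\rceil$ bands. Each band induces a subgraph of $G$, which is therefore $k$-colorable, and inherits an elimination forest of depth at most $N$. We find a proper $k$-coloring of it by trying every color for a root, consistently with the colors already chosen above it, and solving its subtrees independently. This takes time $k^Nn^{O(1)}=n^{O(\log k)}$. Use $k$ new colors for each band. A vertex that belongs to several sets $X_t$ keeps the first color it receives.

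In this way $G[F]$ is properly colored with $O_k(\varepsilon^{-2})$ colors. Each set of idle vertices was properly colored with $d_0=O_k(\varepsilon^{-2}\log(2/\varepsilon))$ colors, by item 4 of Proposition \ref{prop:weights}. All palettes are disjoint, so the coloring of $G$ is proper.

It remains to count parts. Round $t$ splits a part into at most $(k-t+1)J$ parts if $t\leq k-2$, and into at most two if $t=k-1$. So at most $k!\,J^{k-2}$ parts exist after any round, and the total number of colors is
\[
O_k\big(\varepsilon^{-2}\log(2/\varepsilon)\,J^{k-2}\big).
\]
Finally, suppose that $G$ is $\Delta$-regular. In the first round either all vertices are idle, or all have $\tau(v)=1/\Delta$ and hence the same level. This saves one factor of $J$, and the proof of Theorem \ref{thm:main} is complete. \qed

\section{Discussion}\label{sec:disc}

For fixed $k$, a randomly corrupted coloring with any constant advantage over guessing is enough to color every $k$-colorable graph with an almost constant number of colors. We have not tried to optimize $C_k$, which is $k^{O(k)}$ in our proof.

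\medskip

We do not know whether the factor $\log^*\Delta$ can be removed for irregular $3$-colorable graphs. It enters only through the grouping by level in $\Vote$. Without that grouping, most of the weight at a vertex of very large degree could go to lost vertices of small degree. Vertices misled in this way need not be scattered, and may induce an arbitrary $3$-colorable graph.

\medskip

A second question concerns exact decoding. Remark \ref{rem:eth} rules it out, under the Exponential Time Hypothesis, when the error rate is close to $2/3$. It says nothing about small error rates. Is there a constant $\delta>0$ such that every $3$-colorable graph can be $3$-colored in polynomial time, given a proper coloring with independent errors at rate $\delta$? A positive answer would be a full worst-case counterpart of the theorem of \cite{BV}.

\begin{thebibliography}{99}
\small
\bibitem{AK} N.~Alon and N.~Kahale. A spectral technique for coloring random 3-colorable graphs. \emph{SIAM J. Comput.} 26 (1997).

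\bibitem{ABM} A.~Antoniadis, H.~Broersma and Y.~Meng. Online graph coloring with predictions. arXiv:2312.00601.

\bibitem{AGR} I.~Attias, X.~Gao and L.~Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146.

\bibitem{BE} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms} 2 (1981).

\bibitem{Beck} J.~Beck. An algorithmic approach to the Lov\'asz local lemma I. \emph{Random Structures Algorithms} 2 (1991).

\bibitem{BV} S.~Ben-Shimon and D.~Vilenchik. Message passing for the coloring problem: Gallager meets Alon and Kahale. arXiv:0710.3928.

\bibitem{BDSW} V.~Braverman, P.~Dharangutte, V.~Shah and C.~Wang. Learning-augmented maximum independent set. arXiv:2407.11364.

\bibitem{BBH} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

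\bibitem{CDGLP} V.~Cohen-Addad, T.~d'Orsi, A.~Gupta, E.~Lee and D.~Panigrahi. Max-Cut with $\epsilon$-accurate predictions. arXiv:2402.18263.

\bibitem{CMV} A.~Coja-Oghlan, E.~Mossel and D.~Vilenchik. A spectral approach to analyzing belief propagation for 3-coloring. arXiv:0712.0171.

\bibitem{DF} R.~David and U.~Feige. On the effect of randomness on planted 3-coloring models. arXiv:1603.05183.

\bibitem{DKYY} K.~Deguchi, K.~Kawarabayashi, H.~Yoneda and M.~Yoneda. An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs. arXiv:2610.35859.

\bibitem{Edw} K.~Edwards. The complexity of colouring problems on dense graphs. \emph{Theoret. Comput. Sci.} 43 (1986).

\bibitem{FMW} Y.~Fei, D.~Minzer and S.~Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378.

\bibitem{FWK} J.~Feldman, M.~Wainwright and D.~Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory} 51 (2005).

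\bibitem{Gal} R.~Gallager. Low-density parity-check codes. \emph{IRE Trans. Inform. Theory} 8 (1962).

\bibitem{GMM} S.~Ghoshal, K.~Makarychev and Y.~Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212.

\bibitem{GS} V.~Guruswami and S.~Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. ICALP 2020.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63 (2001).

\bibitem{NO} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. \emph{European J. Combin.} 27 (2006).

\bibitem{OAI} OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, 2026, github.com/openai/math.
\end{thebibliography}

\end{document}
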